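# The Exact Cost of Averaging Step Directions in Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank-Wolfe iterates zig-zag. A cheap remedy, proposed by Chen and Sun, is to step toward a running average of the oracle outputs, updated with weights of order $1/k^p$. We ask what this averaging costs, and determine its exact worst-case rate. Although the method uses only gradients, the answer depends on the third and fourth derivatives of the objective. With $j=1,2,3$ Lipschitz derivatives the rate is $\Theta(k^{-\min\{1,\,j(1-p)\}})$, and further smoothness does not help. Thus, even for infinitely smooth objectives, the usual $1/k$ rate survives exactly when $p\le 2/3$. For $p=1$, the value used in practice, the method converges on every least-squares problem but can fail on $\ell_1$-constrained logistic regression. The lower bounds come from a stable limit cycle, and they disprove the previously stated global and local rates when $p$ is close to 1.

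## 1 Introduction

Consider the problem
$$\underset{x\in\mathcal D}{\text{minimize}}\quad f(x),$$
where $f$ is convex and the compact convex set $\mathcal D$ is accessed through a linear minimization oracle (LMO). The Frank-Wolfe (FW) method (Frank and Wolfe, 1956) moves toward the latest output of this oracle. Chen and Sun (2022, 2023) move toward an average of all its outputs:
$$
\begin{aligned}
s_k&\in\operatorname*{argmin}_{s\in\mathcal D}\nabla f(x_k)^Ts,\\
\bar s_k&=\bar s_{k-1}+\beta_k(s_k-\bar s_{k-1}),\\
x_{k+1}&=x_k+\gamma_k(\bar s_k-x_k),
\end{aligned}
\qquad \gamma_k=\frac c{c+k},\quad\beta_k=\gamma_k^p. \tag{AvgFW}
$$
Taking $p=0$ gives FW, and a larger $p$ gives a longer memory. They state a global rate of $O(1/k^p)$ and a local rate of $O(1/k^{3p/2})$, and report that $p=1$ works best in practice.

An average is smoother than its latest term, but it is also out of date. We ask *how long a memory the method can afford, and which property of the problem decides this.* The answer turns out to involve higher derivatives of $f$, which have no effect on the $\Theta(1/k)$ worst-case rate of FW.

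### 1.1 Assumptions and contributions

**Assumptions.** We fix $c>1$ and $0<p\le1$. The method starts at $k=0$ from some $x_0\in\mathcal D$, so that $x_1=\bar s_0=s_0$. The LMO returns an extreme point and may break ties in any way. We write $h_k=f(x_k)-f(x^*)$, where $x^*$ is a minimizer.

For an integer $r\ge2$, the class $\mathcal F_r$ consists of the problems, in any dimension $n$, such that

- $\mathcal D$ has Euclidean diameter at most 1 and $f$ is convex on $\mathbb R^n$, and
- $\nabla f,\dots,\nabla^{r-1}f$ are 1-Lipschitz within distance 1 of $\mathcal D$.

The class $\mathcal F_{\rm quad}$ consists of the quadratic problems in $\mathcal F_2$. The method is invariant under rescaling $x$ and $f$, so the constants 1 are only a normalization.

**Contributions.** We determine the worst-case error over each class.

| Class | Worst-case $h_k$ | Rate $1/k$ is kept |
|---|---|---|
| $\mathcal F_2$ (Lipschitz gradient) | $\Theta(k^{-(1-p)})$ | never |
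| $\mathcal F_3$ (Lipschitz Hessian) | $\Theta(k^{-\min\{1,2(1-p)\}})$ | iff $p\le1/2$ |
| $\mathcal F_r$, any $r\ge4$ | $\Theta(k^{-\min\{1,3(1-p)\}})$ | iff $p\le2/3$ |
| $\mathcal F_{\rm quad}$ | $\Theta(k^{-1})$ | always |

We also show the following.

- For nondegenerate strongly convex problems on polytopes and $c>2$, the sharp local rate is $k^{-2(1-p)}$. A Lipschitz Hessian improves it to $O(k^{-2})$ for every $p<1$.
- On logistic regression the rate is $O(1/k)$ for every $p<1$, while for $p=1$ the error need not tend to zero.

The local lower bound holds on a single strongly convex problem in $\mathbb R^4$. This problem contradicts the global rate of Chen and Sun (2022, Theorem 4.1) for $p>2/3$, and their local rate (Theorem 4.3) for $p>4/7$.

### 1.2 Related works

**Averaged FW.** Chen and Sun state the exponent $1-p$ for the continuous-time flow of AvgFW, and our Lemma B.1 rearranges their one-step recursion. The better exponent they give for the discrete method relies on their "discrete energy decay" lemma, whose proof integrates $(c+j)^{-p}$ to the power $1+p$ instead of $1-p$. Averaging *gradients* is a different method, which keeps the $O(1/k)$ rate (Abernethy and Wang, 2017; Li et al., 2021). For quadratics the two kinds of averaging are equivalent, so the last row of the table is essentially known for $p=1$.

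**Open-loop step sizes.** The $\Omega(1/k)$ example on the simplex is from Jaggi (2013). FW with $\gamma_k=c/(c+k)$ has an $O(1/k^2)$ rate on nondegenerate strongly convex problems over polytopes (Bach, 2021; Wirth et al., 2023, 2024). Our local upper bounds adapt that argument, which builds on Guélat and Marcotte (1986).

**Cycles in first-order methods.** The heavy-ball method can converge on quadratics and cycle on other strongly convex functions (Lessard et al., 2016). Goujaud et al. (2023) rule out its acceleration using rotationally symmetric planar cycles, and we also use a cycle with such a symmetry. In their setting, higher-order smoothness does not restore acceleration. O'Donoghue (2026) gives an attracting four-cycle and a sharp small-step bound for gradient-averaged FW with a constant step on composite problems. For FW itself, the iterates may fail to converge although the values do (Bolte et al., 2024). In our examples the step sizes vanish and the values themselves are affected.

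**Relay feedback.** The LMO of a polytope acts as a relay. We study its oscillation through the Jacobian of a return map, a classical technique in control (Åström, 1995; Johansson et al., 1999).

## 2 The problem with averaged Frank-Wolfe

Define the step direction, the duality gap, the dual error and the *lag* by
$$v_k=\bar s_k-x_k,\qquad G_k=\nabla f(x_k)^T(x_k-s_k),\qquad d_k=G_k-h_k,\qquad w_k=\nabla f(x_k)^T(\bar s_k-s_k).$$
The last three are nonnegative. On $\mathcal F_2$, smoothness gives
$$h_{k+1}\le h_k-\gamma_k(h_k+d_k)+\gamma_kw_k+\gamma_k^2/2.\tag{1}$$
So AvgFW is FW with an inexact oracle whose error is $w_k$. The average remembers about $1/\beta_k$ steps, during which the iterate can travel a distance of about
$$\epsilon_k:=\gamma_k/\beta_k=\Theta(k^{-(1-p)}).$$
This suggests $w_k=O(\epsilon_k)$. To do better, the oscillations of the iterate must lose energy.

The flow $\dot x=\gamma v$, $\dot{\bar s}=\beta(s-\bar s)$ shows when this happens. With $Q=v^T\nabla^2f(x)v$, a formal calculation gives
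$$\frac{d}{dt}\Big(d+\frac\epsilon2Q\Big)\le\underbrace{-\gamma Q}_{\text{friction}}+\underbrace{\frac{\gamma\epsilon}2\nabla^3f(x)[v,v,v]}_{\text{pumping}}.$$
This is only motivation, and our upper bounds are proved in discrete time. There are three scenarios.

- **Case I:** $f$ is quadratic. There is no pumping, and any $p$ is harmless.
- **Case II:** $\nabla^3f$ is bounded. Friction wins until $Q\approx\epsilon$, which leaves a lag of about $\epsilon Q\approx\epsilon^2$.
- **Case III:** $\nabla^4f$ is also bounded. A nonnegative function has a small derivative where it is small (Glaeser, 1963), so $\nabla^3f[v,v,v]=O(\sqrt Q)$. Friction wins until $Q\approx\epsilon^2$, which leaves a lag of about $\epsilon^3$.

## 3 A twisted objective

We now show that pumping can sustain an oscillation forever. Over the $\ell_1$ ball in the plane, a power of a norm divides the plane into four sectors, according to the vertex returned by the LMO. Let $N$ be the norm
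$$N=(\alpha_1^4+\alpha_1^2\alpha_2^2+\alpha_2^4)^{1/4},\tag{2}$$
where $(\alpha_1,\alpha_2)$ are suitably rotated coordinates. Relative to the Euclidean norm, all four sector boundaries are then turned in the same direction. An iterate circling the solution in that direction receives every new vertex late, and the delay replaces the energy lost to friction.

**Theorem 3.1 (Persistent oscillation).** *Let $\mathcal D=\operatorname{conv}\{\pm e_1,\pm e_2,e_3,e_4\}\subset\mathbb R^4$ and $r\in\{2,3,4\}$. There are a linear map $u:\mathbb R^4\to\mathbb R^2$ and a convex quadratic $f_0$ such that $f(x)=N(u(x))^r+f_0(x)$ is minimized over $\mathcal D$ at $0$, and AvgFW started at $e_4$ satisfies*
$$s_k\in\{\pm e_1,\pm e_2\},\qquad\|u(x_k)\|\ge\kappa\epsilon_k$$
*for some $\kappa>0$ and all large $k$.*

The proof is in Appendices D and E. The last two coordinates only steer the method onto the cycle. Along the cycle, the planar gradient has size at least of order $\epsilon_k^{r-1}$. The LMO therefore ignores any descent direction with a smaller slope, and this gives the global lower bounds.

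## 4 Convergence analysis

### 4.1 Global convergence

Let $\mathcal E_k(\mathcal F)$ be the supremum of $h_k$ over all problems in $\mathcal F$ and all runs of AvgFW.

**Theorem 4.1 (Global rates).** *For every integer $r\ge2$,*
$$\mathcal E_k(\mathcal F_r)=\Theta\big(k^{-1}+k^{-(1-p)(\min\{r,4\}-1)}\big),\qquad\mathcal E_k(\mathcal F_{\rm quad})=\Theta(k^{-1}),$$
*with constants depending only on $c$ and $p$. The second term of the first rate is attained in $\mathbb R^5$, and for $r\ge4$ it is attained by quartic polynomials.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix E. As usual for worst-case bounds, the hard problem depends on the horizon. For the second term it does so through a single linear coefficient.

### 4.2 Manifold identification and local convergence

Suppose that $\mathcal D$ is a polytope, and let $\mathcal S=\operatorname{argmin}_{s\in\mathcal D}\nabla f(x^*)^Ts$. The manifold is *identified* once all further $s_k$ lie in $\mathcal S$. We call the problem *nondegenerate* if $x^*$ lies in the relative interior of $\mathcal S$.

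**Theorem 4.2 (Local rates).** *Let $c>2$. Consider a nondegenerate problem in $\mathcal F_2$ on a polytope, with $f$ strongly convex on $\mathcal D$.*

1. *The method satisfies $h_k=O(k^{-2(1-p)})$.*
2. *If $f$ is quadratic, or if the problem is in $\mathcal F_3$ and $p<1$, then $h_k=O(k^{-2})$.*

*Conversely, for every $c>1$ and $0<p\le1$, there is a nondegenerate strongly convex problem in $\mathcal F_2$, on a polytope in $\mathbb R^4$, for which the manifold is identified and $h_k\ge\kappa k^{-2(1-p)}$ for some $\kappa>0$ and all large $k$.*

The proofs are in Appendices C and E. With only a Lipschitz gradient, every $p>0$ therefore has a worse local guarantee than FW.

## 5 Two model problems

Chen and Sun test AvgFW on two models. At $p=1$ their guarantees are opposite.

### 5.1 Compressed sensing

For $f(x)=\frac12\|Ax-y\|^2$ over an $\ell_1$ ball, Theorem 4.1 gives $h_k=O(1/k)$ for every $p$, without strong convexity.

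### 5.2 Sparse logistic regression

Let $\ell(t)=\log(1+e^{-t})$ and consider
$$\min_{\|x\|_1\le1}\ \frac1m\sum_{i=1}^m\ell(y_iz_i^Tx).\tag{3}$$

**Theorem 5.1 (Logistic regression).** *If $p<1$, then $h_k=O(1/k)$ on every instance of (3). If $p=1$, then for every $c>1$ there are an instance with six features and a starting vertex for which $\liminf_kh_k>0$.*

The proofs are in Appendices B and E. The bad instance has at most eight distinct samples, some of them repeated.

## 6 Discussion

Averaging the LMO never improves the global worst-case rate of FW. How much averaging is free depends on how fast the curvature can change, and for general smooth convex objectives the limit is $p=2/3$. For logistic regression, any $p<1$ removes the failure at $p=1$, although the constants depend on $p$.

These are worst-case statements, and they are compatible with the speedups that Chen and Sun observe. We have not determined whether the $O(k^{-2})$ bound in Theorem 4.2 is tight. Their experiments suggest that typical problems do better.

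## A Scalar recursions

Both lemmas are of a standard type; see Chung (1954) and Wirth et al. (2023).

**Lemma A.1.** *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\theta_k)a_k+C\theta_kk^{-q}$ for $k\ge k_1$, where $0<\theta_k\le1$ and $\liminf k\theta_k>q\ge0$. Then $a_k=O(k^{-q})$. The constant depends only on $C$, $q$, $k_1$, $(\theta_k)$ and a bound on $a_{k_1}$.*

*Proof.* Choose $\eta>0$ with $(1-\eta)\theta_k\ge q/k$ for all large $k$. For such $k$, if $B\ge C/\eta$ and $a_k\le Bk^{-q}$, then $a_{k+1}\le Bk^{-q}(1-q/k)\le B(k+1)^{-q}$. Take $B$ large enough to start the induction. ∎

**Lemma A.2.** *Let $0\le a_k\to0$ satisfy $a_{k+1}\le a_k-\gamma_k(\kappa\sqrt{a_k}-Ck^{-q})$ for large $k$, where $\kappa,C>0$ and $0<q\le1$. Then $a_k=O(k^{-2q})$.*

*Proof.* Put $b_k=\frac\kappa4(k_1/k)^q$. For $k_1$ large we have $a_{k_1}\le b_{k_1}^2$ and, for all $k\ge k_1$,
$$\gamma_k\ge1/k,\qquad Ck^{-q}\le\kappa b_k/2,\qquad C\gamma_kk^{-q}\le b_{k+1}^2.$$
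The right side of the recursion is convex in $a_k$, so its maximum over $[0,b_k^2]$ is at an endpoint. At $0$ it is at most $b_{k+1}^2$. At $b_k^2$ it is at most $b_k^2-\kappa b_k/(2k)\le b_k^2(1-2/k)\le b_{k+1}^2$. Hence $a_k\le b_k^2$ by induction. ∎

## B Global rates

In this appendix, constants depend only on $c$ and $p$, except in the application to logistic regression. Put $\Delta_k=\nabla f(x_{k+1})-\nabla f(x_k)$. We use $\gamma_k\le\beta_k$, $\epsilon_{k+1}\le\epsilon_k$ and $0\le\beta_k-\beta_{k+1}\le\gamma_k\beta_k$.

**Lemma B.1 (Lag).** *On $\mathcal F_2$, for $k\ge1$, we have $d_k\le\frac12$ and $w_k,h_k=O(\epsilon_k)$.*

*Proof.* Smoothness gives $f(x^*)\le f(s_k)\le f(x_k)-G_k+\frac12$, which is the first claim. Next, $\bar s_{k+1}-s_{k+1}=(1-\beta_{k+1})(\bar s_k-s_{k+1})$ and $\nabla f(x_k)^T(\bar s_k-s_{k+1})\le w_k$. Therefore
$$w_{k+1}\le(1-\beta_{k+1})\big(w_k+\Delta_k^T(\bar s_k-s_{k+1})\big)\le(1-\beta_{k+1})w_k+\gamma_k.\tag{4}$$
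We have $w_0=0$, and so $h_1\le\frac12$ by (1). Apply Lemma A.1 with $q=1-p$, first to (4) and then to (1). ∎

On $\mathcal F_3$, let $H_k=\nabla^2f(x_k)$ and define
$$Q_k=v_k^TH_kv_k\in[0,1],\qquad Z_k=\gamma_kv_k^TH_k(s_{k+1}-x_{k+1}),\qquad R_k=v_k^T(H_{k+1}-H_k)v_k.$$

**Lemma B.2 (Energy exchange).** *On $\mathcal F_3$,*
$$w_{k+1}\le(1-\beta_k)w_k+\gamma_kQ_k-Z_k+O(\gamma_k\beta_k),\tag{5}$$
$$d_{k+1}\le d_k-Z_k+O(\gamma_k\beta_k),\tag{6}$$
$$\epsilon_{k+1}Q_{k+1}\le\epsilon_kQ_k-2\gamma_k(1+\epsilon_k)Q_k+2Z_k+\epsilon_kR_k+O(\gamma_k\beta_k).\tag{7}$$

*Proof.* We have
$$\Delta_k=\gamma_kH_kv_k+O(\gamma_k^2),\qquad\bar s_k-s_{k+1}=(1-\gamma_k)v_k-(s_{k+1}-x_{k+1}).$$
Substituting these into (4) gives (5), because $w_k=O(1)$.

By the optimality of $s_k$ and then by convexity,
$$
\begin{aligned}
d_k&\ge f(x^*)-f(x_k)-\nabla f(x_k)^T(s_{k+1}-x_k)\\
&\ge f(x^*)-f(x_{k+1})-\nabla f(x_k)^T(s_{k+1}-x_{k+1})=d_{k+1}+\Delta_k^T(s_{k+1}-x_{k+1}).
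\end{aligned}
$$
This gives (6).

Finally, $v_{k+1}=(1-\beta_{k+1})(1-\gamma_k)v_k+\beta_{k+1}(s_{k+1}-x_{k+1})$, so
$$v_{k+1}-v_k=\beta_k(s_{k+1}-x_{k+1})-(\beta_k+\gamma_k)v_k+O(\beta_k^2).$$
Since $\|H_{k+1}-H_k\|\le\gamma_k$, it follows that
$$Q_{k+1}=Q_k+R_k+2v_k^TH_k(v_{k+1}-v_k)+O(\beta_k^2).$$
Multiplying by $\epsilon_k$ gives (7). ∎

**Lemma B.3 (Energy decay).** *Let $p<1$ and consider a problem in $\mathcal F_3$. Suppose that for $k\ge k_1$,*
$$R_k\le\beta_k(Q_k/2+\rho_k),\tag{8}$$
*where $\rho_k\ge0$. Then $U_k=w_k+d_k+\epsilon_kQ_k$ satisfies*
$$U_{k+1}\le U_k-\beta_kw_k-\tfrac12\gamma_kQ_k+\gamma_k\rho_k+O(\gamma_k\beta_k)\tag{9}$$
*for $k\ge k_1$. If also $\epsilon_k\rho_k\le Ck^{-q}$ with $0\le q\le1$, then $h_k=O(k^{-q})$, with a constant that may also depend on $C$, $q$ and $k_1$.*

*Proof.* Adding (5), (6) and (7) cancels $Z_k$, and (8) then gives (9). Put $V_k=h_k+2\epsilon_kU_k$. Adding $2\epsilon_k$ times (9) to (1) gives
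$$V_{k+1}\le V_k-\gamma_k(h_k+U_k)+O\big(\gamma_k(\gamma_k+\epsilon_k\rho_k)\big).$$
Once $2\epsilon_k\le1$, we have $h_k+U_k\ge V_k$. Lemma B.1 bounds $V_k$ uniformly, and $c>1\ge q$. Lemma A.1 therefore gives $h_k\le V_k=O(k^{-q})$. ∎

*Proof of the upper bounds in Theorem 4.1.* Lemma B.1 covers $r=2$, and it covers every $r$ when $p=1$.

Let $p<1$. On $\mathcal F_3$ we have $R_k\le\gamma_k$, so (8) holds with $\rho_k=\epsilon_k$.

On $\mathcal F_4$, the function $\phi(t)=v_k^T\nabla^2f(x_k+tv_k)v_k$ is nonnegative and has a 1-Lipschitz derivative on $(-1,1)$. Once $2\epsilon_k<1$,
$$0\le\phi(-2\epsilon_k)\le Q_k-2\epsilon_k\phi'(0)+2\epsilon_k^2.$$
Therefore
$$R_k=\phi(\gamma_k)-\phi(0)\le\gamma_k\phi'(0)+\gamma_k^2/2\le\beta_k(Q_k/2+2\epsilon_k^2),$$
so (8) holds with $\rho_k=2\epsilon_k^2$. For $r>4$ we use $\mathcal F_r\subset\mathcal F_4$. For quadratics, (8) holds with $\rho_k=0$. In each case Lemma B.3 gives the stated rate.

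It remains to treat quadratics with $p=1$. Here $\epsilon_k=1$ and $R_k=0$, so (5) and (7) give
$$w_{k+1}+\tfrac12Q_{k+1}\le(1-\gamma_k)\big(w_k+\tfrac12Q_k\big)+O(\gamma_k^2).\tag{10}$$
Lemma A.1 gives $w_k=O(1/k)$, and then $h_k=O(1/k)$ by (1). ∎

*Proof of Theorem 5.1 for $p<1$.* Rescale the problem into $\mathcal F_3$. Since $|\ell'''|\le\ell''$ (Bach, 2010), there is an $M$ with $\nabla^2f(x')\preceq e^{M\|x'-x\|}\nabla^2f(x)$. Hence $R_k\le(e^{M\gamma_k}-1)Q_k\le\beta_kQ_k/2$ for large $k$. Apply Lemma B.3 with $\rho_k=0$. ∎

## C Local rates

Assume the hypotheses of Theorem 4.2, with strong convexity constant $\mu$. Constants may now depend on the problem. Let $E(x)=\nabla f(x^*)^T(x-x^*)\ge0$ and $E_k=E(x_k)$.

**Lemma C.1 (Sharpness of the gap).** *We have $\|x_k-x^*\|\le C(G_k+E_k)$.*

*Proof.* Write $x=x_k$, assume $x\ne x^*$, and let $\hat x$ be the projection of $x$ onto $\mathcal S$. The function $E$ is positive at each vertex outside $\mathcal S$. Expanding $x$ in vertices therefore gives $\|x-\hat x\|\le CE(x)$.

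The vector $\eta=(\hat x-x^*)/\|x-x^*\|$ is parallel to $\mathcal S$ and has norm at most 1. By nondegeneracy, $x^*-\rho\eta\in\mathcal S$ for a fixed $\rho>0$. Since $\nabla f(x)^T(x-x^*)\ge0$ and $\nabla f(x^*)^T\eta=0$,
$$G_k\ge\rho\,(\nabla f(x)-\nabla f(x^*))^T\eta\ge\rho\big(\mu\|x-x^*\|-\|x-\hat x\|\big).\qquad∎$$

**Lemma C.2 (From lag to error).** *If $w_k=O(k^{-q})$ with $0<q\le1$, then $E_k=O(k^{-2})$ and $h_k=O(k^{-2q})$.*

*Proof.* By (1) and Lemma A.1, $h_k\to0$, so $x_k\to x^*$. There are finitely many vertices, so $s_k\in\mathcal S$ for large $k$. From then on,
$$E(\bar s_k)=(1-\beta_k)E(\bar s_{k-1}),\qquad E_{k+1}=(1-\gamma_k)E_k+\gamma_kE(\bar s_k).$$
Since $c>2$, two applications of Lemma A.1 give $E_k=O(k^{-2})$.

Smoothness gives $h_k\le E_k+\frac12\|x_k-x^*\|^2$. With Lemma C.1, this yields $\sqrt{h_k}\le C(G_k+1/k)$. Insert this into (1) and apply Lemma A.2. ∎

*Proof of the upper bounds in Theorem 4.2.* Part 1 follows from Lemmas B.1 and C.2, and is trivial for $p=1$. Quadratics with $p=1$ are covered by (10) and Lemma C.2.

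Now let $p<1$ and let the problem be in $\mathcal F_3$. Since $Q_k\ge\mu\|v_k\|^2$, we have $R_k\le\gamma_kQ_k/\mu$. So (9) holds with $\rho_k=0$ for large $k$.

Part 1 gives $\|x_k-x^*\|=O(\epsilon_k)$, and so $\|x_k-x^*\|^2\le C\epsilon_k(G_k+E_k)$ by Lemma C.1. Hence
$$G_k=w_k-\nabla f(x_k)^Tv_k\le w_k+E_k+\|x_k-x^*\|\|v_k\|\le w_k+E_k+C\sqrt{(G_k+E_k)\epsilon_kQ_k}.$$
By Young's inequality, $d_k\le G_k\le C(w_k+\epsilon_kQ_k+E_k)$. Thus (9) implies
$$U_{k+1}\le(1-\kappa\beta_k)U_k+O(\beta_k/k)$$
for some $\kappa\in(0,1)$. Lemma A.1 gives $w_k\le U_k=O(1/k)$, and Lemma C.2 finishes the proof. ∎

## D The limit cycle

Identify $\mathbb R^2$ with $\mathbb C$, so that the vertices of the $\ell_1$ ball are $\pm1,\pm i$. Put $\lambda=1$ if $p=1$, and $\lambda=0$ otherwise. Measuring position in units of $\epsilon_k$ and giving step $k$ the duration $\beta_k$ will lead to the system
$$\dot\xi=A\xi+s\,\mathbf e,\qquad\xi=\begin{pmatrix}y\\m\end{pmatrix}\in\mathbb C^2,\quad A=\begin{pmatrix}-\lambda&1\\0&-1\end{pmatrix},\quad\mathbf e=\begin{pmatrix}0\\1\end{pmatrix}.$$
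Let $X_t$ be its flow for the constant input $s=1$. For $T>0$, put $\tau=(1+\lambda)T$.

**Lemma D.1 (Existence).** *For small $T$ there is a state $\xi_\circ=(y_\circ,m_\circ)$ with $X_T(\xi_\circ)=i\xi_\circ$. Along this arc, $y\ne0$ and $\arg(-y)$ increases with positive derivative from $\vartheta-\pi/4$ to $\vartheta+\pi/4$, where $\vartheta=\frac23\tau+O(\tau^2)$.*

*Proof.* With $y(Tt)=T^2Y(t)$, the conditions become
$$Y''+\tau Y'+\lambda T^2Y=1,\qquad Y(1)=iY(0),\qquad Y'(1)=iY'(0).$$
At $T=0$ this linear problem has a unique solution $Y_0$, given by
$$-Y_0(t)=\frac14+\frac{t(1-t)}2+i\,\frac{2t-1}4.$$
So for small $T$ there is a solution $Y=Y_0+\tau Y_1+O(\tau^2)$ in $C^1[0,1]$.

We have $\operatorname{Im}(\overline{Y_0}Y_0')=\frac18+\frac{t(1-t)}4+\frac{(2t-1)^2}8>0$, and $\arg(-Y_0)$ runs from $-\pi/4$ to $\pi/4$. Hence for small $T$ the argument of $Y$ also increases with positive derivative. By the boundary condition, it increases by exactly $\pi/2$.

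The first-order term satisfies $Y_1''=-Y_0'$ and the same boundary conditions, which force $Y_1'=-Y_0$. Thus $(i-1)Y_1(0)=-\int_0^1Y_0=\frac13$. Since $Y_0(0)=(i-1)/4$, we get $Y_1(0)/Y_0(0)=2i/3$, which gives the value of $\vartheta$. ∎

For $s\in\{\pm1,\pm i\}$, define the open sector
$$\Sigma_s=\{y\ne0:|\arg(-y/s)-\vartheta|<\pi/4\}.$$
Under the rule "use the input $s$ on $\Sigma_s$", the arc and its quarter turns form a closed orbit.

Let $\nu(\xi)=\operatorname{Im}(y/y_\circ)$, a real-linear functional. For $\xi$ near $\xi_\circ$, the implicit function theorem gives a smooth time $t(\xi)$ near $T$ with $\nu(-iX_{t(\xi)}(\xi))=0$. The return map $\Psi(\xi)=-iX_{t(\xi)}(\xi)$ fixes $\xi_\circ$.

**Lemma D.2 (Stability).** *For small $T$, the Jacobian $D\Psi(\xi_\circ)$ has spectral radius less than 1.*

*Proof.* Let $\Phi=e^{TA}$. It has trace $\sigma_1=e^{-\lambda T}+e^{-T}$, determinant $\sigma_2=e^{-\tau}$, and $\Phi_{12}>0$. Put $P=-i\Phi$.

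The velocity at the end of the arc, multiplied by $-i$, is $\phi=A\xi_\circ-i\mathbf e$. By Lemma D.1, $\nu(\phi)>0$. The initial velocity is $\phi+(1+i)\mathbf e$, and velocities are propagated by $\Phi$. Hence
$$\phi=(I-P)^{-1}P(1+i)\mathbf e,\qquad D\Psi(\xi_\circ)\eta=P\eta-\phi\,\frac{\nu(P\eta)}{\nu(\phi)}.$$
For real $z$, define $F(z)=\nu\big((zI-P)^{-1}P(1+i)\mathbf e\big)$, so that $F(1)=\nu(\phi)$. View all maps as acting on $\mathbb R^4$. The matrix determinant lemma and the resolvent identity give, for $z\ne1$,
$$\frac{\det(zI-D\Psi)}{\det(zI-P)}=\frac{z\,\nu((zI-P)^{-1}\phi)}{\nu(\phi)}=\frac z{z-1}\Big(1-\frac{F(z)}{F(1)}\Big).\tag{11}$$

For $z\ne0$, put $W=(z^2-\sigma_2)/(\sigma_1z)$. The complex determinant of $zI-P$ is $\sigma_1z(W+i)$, so the real determinant is $\sigma_1^2z^2(1+W^2)$. The first component of $(zI-P)^{-1}P\mathbf e$ is $-i\Phi_{12}/(\sigma_1(W+i))$. Also $(1+i)/y_\circ=-i\sqrt2e^{-i\vartheta}/|y_\circ|$. Therefore $F(z)$ is a positive constant times
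$$\frac{1+W\tan\vartheta}{1+W^2}.$$
This equals its value at $z=1$ exactly when $W$ is one of
$$W_1=\frac{1-\sigma_2}{\sigma_1},\qquad W_2=\frac{\tan\vartheta-W_1}{1+W_1\tan\vartheta}.$$
Thus $(1+W^2)(1-F(z)/F(1))=(W-W_1)(W-W_2)$. Since $\sigma_1z(W-W_1)=(z-1)(z+\sigma_2)$, equation (11) becomes
$$\det(zI-D\Psi)=z\,(z+\sigma_2)\,(z^2-\sigma_1W_2z-\sigma_2).$$

Now $W_1=\tau/2+O(\tau^2)$ and $W_2=\tau/6+O(\tau^2)$. So for small $T$ we have $\sigma_1|W_2|<\sigma_1W_1=1-\sigma_2$. The quadratic factor is then negative at $0$ and positive at $\pm1$, so all four roots lie in $(-1,1)$. ∎

Fix $T$ small enough for Lemmas D.1, D.2 and E.1, with $0<\vartheta<\pi/4$.

**Lemma D.3 (The method follows the cycle).** *There are $\delta,\kappa_0>0$ and $k_0\ge2$ with the following property. Suppose that complex sequences satisfy, for $k\ge k_0$,*
$$m_{k+1}=m_k+\beta_k(\omega_k-m_k),\qquad u_{k+1}=u_k+\gamma_k(m_{k+1}-u_k),\qquad|\omega_k|\le1.$$
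*Suppose also that $\omega_k=s$ whenever the disc of radius $\delta$ about $u_k/\epsilon_k$ lies in $\Sigma_s$. If $(u_{k_0}/\epsilon_{k_0},m_{k_0})=\xi_\circ$, then $|u_k|\ge\kappa_0\epsilon_k$ for all $k\ge k_0$.*

*Proof.* Put $y_k=u_k/\epsilon_k$ and $\xi_k=(y_k,m_k)$. Then
$$y_{k+1}=\frac{\epsilon_k}{\epsilon_{k+1}}\big((1-\gamma_k)y_k+\beta_km_{k+1}\big).$$
If $p=1$, the prefactor is 1 and $\gamma_k=\beta_k$. If $p<1$, the prefactor is $1+O(\gamma_k)$ and $\gamma_k=o(\beta_k)$. In both cases,
$$\xi_{k+1}=\xi_k+\beta_k(A\xi_k+\omega_k\mathbf e)+o(\beta_k)(1+\|\xi_k\|),\tag{12}$$
uniformly over all such sequences.

By Lemma D.2, there is a norm in which $\Psi$ is a contraction near $\xi_\circ$. Take a small closed ball $B$ about $\xi_\circ$ in this norm, so that $\Psi(B)\subset\operatorname{int}B$. By Lemma D.1 we may choose $B$ and $\kappa_0$ so that the following holds for every $\xi\in B$ with $\nu(\xi)=0$:

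- $t(\xi)<2T$;
- along $X_t(\xi)$, for $0\le t\le t(\xi)$, we have $|y|\ge2\kappa_0$ and $\frac d{dt}\arg y>0$;
- $y\in\Sigma_1$ for $0<t<t(\xi)$.

Call $k$ a *return* if $i^{-j}\xi_k\in B$ and $|\nu(i^{-j}\xi_k)|\le\sqrt{\beta_k}$ for some integer $j$. We claim that for $\delta$ small and $k$ large, every return $k$ is followed by a return $k'>k$, with $|y_l|\ge\kappa_0$ for $k\le l\le k'$. Since $k_0$ is a return, the claim proves the lemma.

Suppose the claim fails. Then there are counterexamples with $\delta\to0$ and $k\to\infty$, and by symmetry we may take $j=0$. Interpolate each one linearly, placing index $k$ at time 0 and giving step $l$ the duration $\beta_l$. By (12) and Gronwall's inequality, these paths are uniformly bounded and uniformly Lipschitz on $[0,3T]$. A subsequence converges uniformly to a path $\xi(t)$ with $\xi(0)\in B$ and $\nu(\xi(0))=0$.

Passing to the limit in (12) gives $\dot y=m-\lambda y$ everywhere, so $y$ is $C^1$. It also gives $\dot m=1-m$ on every open interval where $y\in\Sigma_1$. The velocity $\dot y(0)$ points into $\Sigma_1$, so $y$ enters this sector immediately. Hence $\xi(t)=X_t(\xi(0))$ up to the time $t_1=t(\xi(0))$.

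At $t_1$, the $C^1$ function $\nu(-i\xi(t))$ vanishes with positive derivative. So the counterexamples have indices $k'$, at times tending to $t_1$, where $\nu(-i\xi_l)$ changes sign. At these indices,
$$|\nu(-i\xi_{k'})|=O(\beta_{k'}),\qquad -i\xi_{k'}\to\Psi(\xi(0))\in\operatorname{int}B.$$
Thus $k'$ is eventually a return, and uniform convergence gives $|y_l|\ge\kappa_0$ in between. This is a contradiction. ∎

## E Lower bounds

Call a convex $C^1$ function $g:\mathbb C\to\mathbb R$ *twisted* if $\nabla g(0)=0$ and the following holds for every $k$. Whenever the disc of radius $\delta$ about $u/\epsilon_k$ lies in $\Sigma_s$, the vertex $s$ is the unique minimizer of $\nabla g(u)^Ts'$ over $s'\in\{\pm1,\pm i\}$.

**Lemma E.1 (Twisted functions).** *Let $T$ be small enough.*

1. *For a suitable rotation in (2), the functions $N^2$, $N^3$ and $N^4$ are twisted.*
2. *Let $p=1$, let $\psi(t)=\ell(t)+\ell(-t)$, and let $\alpha_1+i\alpha_2=e^{-i(\vartheta-\pi/4)}u$. Then $\psi(M\alpha_1)+\psi(M\alpha_2)$ is twisted for large $M$.*

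*Proof.* All these functions are invariant under quarter turns. It therefore suffices to show $|\arg\nabla g|<\pi/4$ at the relevant points of $\Sigma_{-1}=\{|\arg u-\vartheta|<\pi/4\}$.

(1) The quartic $N^4=\frac12(|u|^4+\alpha_1^4+\alpha_2^4)$ has a positive definite Hessian away from 0. So $N$ is a norm, and the map $\Gamma:\arg u\mapsto\arg\nabla N(u)$ is an increasing homeomorphism of the circle that commutes with quarter turns. Before rotating, $\Gamma(0)=0$, and for $t=\tan\theta\in(0,1)$,
$$\tan\Gamma(\theta)=\frac{t(1+2t^2)}{2+t^2}<t.$$
So $\theta-\Gamma(\theta)$ takes every small positive value, including $\vartheta$ if $T$ is small. Rotate the coordinates so that $\Gamma(\pi/4+\vartheta)=\pi/4$. Then $\Gamma$ maps the angles of $\Sigma_{-1}$ onto $(-\pi/4,\pi/4)$.

(2) Here $\epsilon_k=1$, so the relevant points have $\alpha_1,\alpha_2\ge\delta$. Since $\psi'(t)=\tanh(t/2)$, the argument of the gradient tends to $\vartheta$ uniformly on these points as $M\to\infty$. ∎

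By homogeneity, the derivative of order $r-1$ of $N^r$ is Lipschitz. Also $\nabla^2(N^4)\preceq6N^2\nabla^2(N^2)$ away from 0, so $N^2$ is strongly convex.

Write points of $\mathbb R^4$ as $x=(\zeta,a,b)\in\mathbb C\times\mathbb R^2$, and let $\mathcal D$ be as in Theorem 3.1.

**Lemma E.2 (Reaching the cycle).** *Let $g$ be twisted, and let $\psi(t)$ be either $t^2/2$ or $\ell(t)+\ell(-t)$. There is a function*
$$f(x)=g(u(x))+K\big(\psi(1+b-\Lambda a)+\chi(a)\big),\qquad u(x)=\zeta+a\,\eta_3+b\,\eta_4,$$
*with $K\in\mathbb N$, $\Lambda>0$ and $\eta_3,\eta_4\in\mathbb C$, that has the properties below. Here $\chi$ is a strongly convex quadratic in the first case, and is $\ell$ composed with an affine function in the second.*

1. *The point $0$ minimizes $f$ over $\mathcal D$, with $\mathcal S=\operatorname{conv}\{\pm e_1,\pm e_2\}$. On $\mathcal D$ we have $f(x)-f(0)\ge g(u(x))-g(0)$.*
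2. *Every run from $x_0=e_4$ has $\nabla f(x_k)^Ts_k\le-1$ for $k<k_0$. For $k\ge k_0$ it has*
$$s_k\in\{\pm e_1,\pm e_2\},\qquad|u(x_k)|\ge\kappa_0\epsilon_k,\qquad\nabla f(x_k)^Ts_k=-\|\nabla g(u(x_k))\|_\infty.$$

*Proof.* We will force the schedule
$$s_0=e_3,\qquad s_k=e_4\ \ (1\le k<k_0),\qquad s_k\in\{\pm e_1,\pm e_2\}\ \ (k\ge k_0).$$
This schedule alone determines the last two coordinates $(a_k,b_k)$ of $x_k$ and $(\bar a_k,\bar b_k)$ of $\bar s_k$. All four tend to 0. For $k\ge1$, induction gives
$$0<\bar a_k<a_{k+1}<a_k,\qquad\frac{b_k}{a_k}\le\frac{b_{k+1}}{a_{k+1}}\le\frac{\bar b_k}{\bar a_k}.$$
Indeed, $x_1=\bar s_0$, the sequence $\bar a_k$ is strictly decreasing, $\bar b_k/\bar a_k$ is nondecreasing, and $x_{k+1}$ is a strict convex combination of $x_k$ and $\bar s_k$.

*Choice of $u$.* The points $x_{k_0}$ and $\bar s_{k_0-1}$ are distinct points of the segment $[e_3,e_4]$, so they are linearly independent. Choose $\eta_3,\eta_4$ so that $u(x_{k_0})=\epsilon_{k_0}y_\circ$ and $u(\bar s_{k_0-1})=m_\circ$.

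*Choice of $\Lambda$.* The sequence $(1+b_k)/a_k$ is strictly increasing for $k\ge1$. Take $\Lambda$ strictly between its values at $k_0-1$ and $k_0$, and put $t_k=1+b_k-\Lambda a_k$. Then $t_k\to1$, and $t_k<2$ for $k\ge1$. Hence
$$t_0=2,\qquad t_k<0\ \ (1\le k<k_0),\qquad\inf_{k\ge k_0}t_k>0,\qquad1\le\bar t:=\sup_{k\ge1}t_k<2.$$

*Choice of $\chi$.* We require $\Lambda\psi'(\bar t)<\chi'<\Lambda\psi'(2)$ on $[0,1]$. Take $\sigma$ in this interval and $C$ large. Then $\chi(a)=\sigma a+a^2/C$ works in the first case, and $\chi(a)=\ell(-\sigma a-C)$ works in the second.

*Choice of $K$.* The contribution of $g$ to each vertex score $\nabla f(x)^Ts$ is bounded on $\mathcal D$, independently of $K$. At a scheduled iterate, the remaining term contributes
$$0\ \text{ at }\pm e_1,\pm e_2,\qquad K\big(\chi'(a_k)-\Lambda\psi'(t_k)\big)\ \text{ at }e_3,\qquad K\psi'(t_k)\ \text{ at }e_4.$$
Both coefficients of $K$ are bounded away from 0, uniformly in $k$. The first is negative only for $k=0$, and the second only for $1\le k<k_0$. For $K$ large, induction on $k$ shows that every run follows the schedule and has the stated scores.

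Now $u_k=u(x_k)$, $m_k=u(\bar s_{k-1})$ and $\omega_k=u(s_k)$ satisfy the hypotheses of Lemma D.3, because $u$ is linear and $g$ is twisted. This proves part 2.

At $x=0$, the partial derivatives of the remaining term in $a$ and $b$ are $K(\chi'(0)-\Lambda\psi'(1))>0$ and $K\psi'(1)>0$. Also $\nabla g(0)=0$, and $a,b\ge0$ on $\mathcal D$. Part 1 follows by convexity. ∎

*Proof of Theorem 3.1.* Apply Lemma E.2 with $g=N^r$ and $\psi(t)=t^2/2$. ∎

*Proof of the lower bound in Theorem 4.2.* Take $r=2$ in this construction. The map $x\mapsto(u(x),a,b)$ is invertible, so $f$ is strongly convex with a Lipschitz gradient. By Lemma E.2, the problem is nondegenerate, the manifold is identified at $k_0$, and $h_k\ge N(u(x_k))^2\ge\kappa\epsilon_k^2$ for $k\ge k_0$. Rescale the problem into $\mathcal F_2$. ∎

*Proof of the lower bounds in Theorem 4.1.* For the term $1/k$, minimize $\frac12\|x\|^2$ over the simplex in $\mathbb R^{2k}$. The iterate $x_k$ has at most $k$ nonzero entries, so $h_k\ge\frac1{2k}-\frac1{4k}$. Rescaling into $\mathcal F_{\rm quad}$ costs a constant factor.

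For the other term, put $\bar r=\min\{r,4\}$ and take $f$ from Theorem 3.1 with exponent $\bar r$. By Lemma E.2 and homogeneity, there is a $\kappa_1>0$ such that every run satisfies
$$\nabla f(x_k)^Ts_k\le-2\kappa_1\epsilon_k^{\bar r-1}\qquad\text{for all }k\ge0.$$
Given a horizon $J$, add a fifth coordinate $x'$ and define
$$\tilde{\mathcal D}=\operatorname{conv}(\mathcal D\cup\{e_5\}),\qquad\tilde f(x,x')=f(x)-\kappa_1\epsilon_J^{\bar r-1}x'.$$
For $k\le J$, the score of $e_5$ is strictly larger than that of $s_k$. So the run is unchanged up to time $J$, and its error there is at least
$$\tilde f(x_J,0)-\tilde f(e_5)=f(x_J)-f(0)+\kappa_1\epsilon_J^{\bar r-1}\ge\kappa_1\epsilon_J^{\bar r-1}.$$
A rescaling that does not depend on $J$ puts this problem in $\mathcal F_r$. For $r\ge4$, the objective is a quartic polynomial. ∎

*Proof of Theorem 5.1 for $p=1$.* Apply Lemma E.2 with the logistic $\psi$ and the function $g$ of Lemma E.1(2). Since $\epsilon_k=1$ and $g$ is strictly convex, $\liminf(f(x_k)-f(0))>0$. The function $f$ is a sum, with integer multiplicities, of seven terms of the form $\ell(\text{affine function})$.

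The map $\Pi\theta=(\theta_1-\theta_2,\theta_3-\theta_4,\theta_5,\theta_6)$ sends the vertices of the simplex in $\mathbb R^6$ bijectively to those of $\mathcal D$. In each affine function appearing in $f\circ\Pi$, multiply the constant term by $\mathbf 1^T\theta$. Then add $K'$ copies of $\ell(\mathbf 1^T\theta)$. Up to the factor $1/m$, the result is an objective of the form (3). On the simplex it equals $f\circ\Pi$ plus a constant.

For $K'$ large, all its partial derivatives are negative on the simplex. The LMO of the $\ell_1$ ball then agrees there with the LMO of the simplex. A run from $e_6$ therefore stays in the simplex, and $\Pi$ maps it to a run for $f$ from $e_4$. The minimum over the ball is no larger than the minimum over the simplex, so $\liminf h_k>0$. ∎
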